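\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Viid}{\mathit{Val}^{\,\mathrm{iid}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}

\title{How Many Votes Can Be Stolen\\ under Benaloh Challenge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
In Benaloh challenge, a voter may have her encrypted ballot opened instead of casting it. Culnane and Teague, and later Jamroga, studied this as a game between one voter and one device, and disagreed on whether voters can be given sensible advice. We analyze the game for a whole election. There are $N$ voters who vote one after another, with at most $n$ rounds each. An adaptive attacker runs all the devices, and must alter $M$ votes while being caught at most $t$ times.

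When voters audit their true votes, we give the value of the game up to a factor $e^2\sqrt{M(t+1)}$, for all $N,n,M,t$. For fixed $n$ and $t$, the number of votes that can be stolen is of order $N^{1/n}$, and we find the exact limit law. Independent coin flips attain it, and no coordination between voters does better. We also find the price of audits that reveal nothing about the vote. For fixed $n$, a fixed distribution of votes and voter profiles, and $1\ll M\ll N$, the detection rate is divided by the exponential of the maximal leakage. For arbitrary distributions, with $t$ and the voters' effort fixed, the fraction of votes that can be stolen is essentially the fraction of ballots about which the device has more than $\log_2N$ bits of information.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Benaloh challenge}~\cite{Ben06,Ben07} lets a voter test the device that encrypts her vote. The device shows a ciphertext, and only then learns whether it will be cast or opened. Since the cast ciphertext is never opened, the protection is statistical. An attacker who alters enough votes to matter should be caught by somebody.

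Culnane and Teague~\cite{CT16} modeled the challenge as an inspection game between one voter and one device. They showed that natural auditing strategies are not in equilibrium, and that knowledge of the voter's preferences helps the device. Jamroga~\cite{Jam23} computed the equilibrium of the finite game, and recommended rare audits, with at most one per voter. He left two problems open. The voter's strategy depends on the attacker's payoffs, which she does not know. And a real attacker controls many devices, so he need not treat the voters separately.

In this paper, we ask what the challenge can guarantee for the election as a whole. We consider $N$ consecutive voters with at most $n$ rounds each, and an adaptive attacker who needs $M$ altered votes and can survive $t$ complaints. Our defenses use independent voters who follow one public instruction. Our attacks work even against voters directed by a coordinator who sees the entire past. We treat both \emph{open} audits, where the voter tests her true vote, and \emph{private} audits, where the opened ballots must not depend on it. There are four main results.

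First, the best exponential rate of security is achieved by independent voters who play the one-voter inspection game with suitably chosen payoffs (Theorem~\ref{th:general}). Those payoffs are computed from $M/N$ and $t/N$, so the attacker's real ones are not needed.

Second, we give a formula for the value of the election game, exact up to a factor $e^2\sqrt{M(t+1)}$ (Theorem~\ref{th:value}). It assumes that $n$ is the only limit on the voters' effort. It holds at all margins for open audits, and below an explicit margin for private ones.

Third, for $1\ll M\ll N$, with $n$ and the distribution of votes and voter profiles fixed, optimal play yields a Poisson number of complaints with mean
\[
\Lambda=\frac1L\,\max_{0\le r\le b}\ r\,(M-Nr^{n-1}),
\]
in the asymptotic sense of Theorem~\ref{th:poisson}. Here $b$ bounds each voter's expected number of audits. The factor $L$ is $1$ for open audits, and measures the device's knowledge of the voters for private ones. In particular, on the order of $N^{1/n}$ votes can be stolen whatever the voters do. With one audit per voter, this is $\sqrt N$.

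Fourth, private audits have a sharp breaking point. For fixed $b$ and $t$, and up to a vanishing fraction of the electorate, they protect the ballots about which the device has well under $\log_2N$ bits of information, and lose those about which it has well over $\log_2N$ bits (Theorem~\ref{th:shannon}).

\para{Related work.}
The closest election-wide analysis is by Kiayias, Zacharias and Zhang~\cite{KZZ17}. They give conditions on the voters' audit distributions under which Helios is verifiable, and attacks under other conditions. The idea of counting unprotected late casts separately from risky cheating, used in the upper bound of Theorem~\ref{th:poisson}, goes back to their work. What we add is the optimum over all voter strategies, with matching attacks. The leakage of intentions through audits and the profiling of auditors are discussed in~\cite{CT16,Ara24}, and a related obstacle to testing ballot-marking devices in~\cite{Sta19}. We know of no earlier tight bound on the cost of private audits. Sequential inspection games with several violations are solved in~\cite{Dre62,vS16}. There the inspector has a fixed stock of inspections, and an inspection does not give the violator another attempt at the same target.

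Our tools are standard ones: multiplicative potentials and reverse information projections~\cite{CM03}, Shtarkov's distribution~\cite{Sht87}, maximal leakage~\cite{IWK20}, and information density tests~\cite{VH94}. Theorem~\ref{th:general} is in the spirit of Blackwell's theorem that a convex target is either approachable or excluded by a stationary strategy~\cite{Bla56}, but concerns exponentially small probabilities.

\section{Benaloh Challenge and Election Games}\label{sec:model}

We first describe the session of one voter, and then put $N$ sessions together.

\subsection{Open and Private Audits}

A session has at most $n\ge2$ rounds. In each round, the voter enters a ballot, and the device encrypts it truthfully or cheats. Then she casts or audits, and in round $n$ she must cast. As in~\cite{CT16,Jam23}, the session ends in one of three ways. The vote is \emph{stolen} ($+$) if she casts a false encryption, and \emph{intact} ($0$) if she casts a true one. The device is \emph{caught} ($-$) if she audits a false encryption.

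\para{Private audits.}
The voter has a vote $v$ from a finite set $A$ of ballots. The device holds a \emph{profile} $\sigma$ of the voter, also from a finite set. The pair $(\sigma,v)$ has a known distribution $\pi$, whose marginals $\pi(\sigma)$ and $\pi(a)$ are positive.

Opened ballots are seen by whoever checks them, so we require them to be independent of $(\sigma,v)$. Thus a \emph{plan} of the voter is a string $x_1\dots x_{k-1}$ of \emph{dummy} ballots, with $1\le k\le n$, drawn independently of $(\sigma,v)$. She audits the dummies in order, and casts $v$ in round $k$. The device decides when to cheat from $\sigma$ and the ballots entered so far, including the current one.

\para{Open audits.}
Here the voter enters $v$ in every round, and only chooses the round $k$ in which to cast. This is the game of~\cite{Jam23}. Ballots and profiles say nothing about $k$, so it is equivalent to the private game with one ballot and one profile. We treat it as that special case.

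\para{Effort.}
A \emph{budget} $b$ restricts the voter to mixed plans whose expected number of dummies is at most $b$. There is no budget unless we mention one.

\subsection{The Election as a Zero-Sum Game}

The $N$ sessions take place one after another, each with a fresh independent pair $(\sigma,v)$. Let $W$ be the number of stolen votes, and $C$ the number of caught devices. The attacker wins if
\[
W\ge M\quad\text{and}\quad C\le t .
\]
One may think of $M\ge1$ as the number of changes needed to affect the result, and of $t\ge0$ as the number of complaints that the authority would dismiss as noise. Since $W+C\le N$, we assume $M+t\le N$ without loss of generality.

We write $\Val$ for the attacker's minimax probability of winning when a coordinator chooses the mixed plan of each voter, and both sides learn everything about a session once it ends. The coordinator even learns about undetected thefts. We write $\Viid$ for the same quantity when all voters must sample independently from one announced mixed plan. Clearly, $\Val\le\Viid$. We prove lower bounds on $\Val$ and upper bounds on $\Viid$, so the results cover every intermediate degree of coordination.

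\section{Intermezzo: From One Session to Many}\label{sec:tools}

Two tools will be used throughout, and neither is specific to Benaloh challenge.\footnote{All proofs are in Appendix~\ref{sec:proofs}.} A \emph{session game} is a finite two-player game in which each pair of strategies gives a distribution $P=(P_+,P_0,P_-)$ of the outcome, and the device has an honest strategy that ensures outcome $0$. The games above are of this kind. With a budget, the admissible mixed plans form a polytope, and we take its vertices as the voter's pure strategies.

For $\xi\ge0$, let
\[
f(\xi)=\min_{\text{voter}}\ \max_{\text{device}}\ (P_+-\xi P_-),
\]
where the strategies are mixed. This is the device's minimax payoff in the inspection game where a theft earns $1$ and a detection costs $\xi$. In the notation of~\cite{Jam23}, $\xi=\mathit{Fail}_D/\mathit{Succ}_D$. The function $f$ is continuous, nonnegative and nonincreasing.

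\begin{lemma}[Defense]\label{lem:defense}
Let $z>1>y>0$ and $\xi=\frac{1-y}{z-1}$. Suppose that a mixed strategy of the voter ensures $P_+-\xi P_-\le\varphi$. If all voters use it independently, then the attacker wins with probability at most $z^{-M}y^{-t}(1+(z-1)\varphi)^N$.
\end{lemma}

\begin{lemma}[Attack]\label{lem:attack}
Let $P$ be a distribution on outcomes with $P_+-\xi P_-\le f(\xi)$ for all $\xi\ge0$. Then $\Val$ is at least the probability that $N$ independent draws from $P$ give $W\ge M$ and $C\le t$.
\end{lemma}

Thus a point on the graph of $f$ gives a defense, and a line below the graph gives an attack.

\section{Benaloh According to Chernoff}\label{sec:chernoff}

\subsection{Does It Help to Coordinate the Voters?}

For a distribution $\nu$ on outcomes, define
\[
I(\nu)=\sup_{z>1>y>0}\Big[\nu_+\ln z+\nu_-\ln y-\ln\Big(1+(z-1)f\big(\tfrac{1-y}{z-1}\big)\Big)\Big].
\]
This is the best exponent available from Lemma~\ref{lem:defense}. No other defense improves on it.

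\begin{theorem}\label{th:general}
Fix a session game with $f(0)>0$, and let $\nu=\frac1N(M,\,N-M-t,\,t)$. Then, uniformly in $M$ and $t$,
\[
e^{-NI(\nu)-o(N)}\ \le\ \Val\ \le\ \Viid\ \le\ e^{-NI(\nu)} .
\]
\end{theorem}

In all variants of Benaloh challenge we have $f(0)\ge1/n$, since the device can guess the casting round. So the one-voter inspection game is the right object to study, but its parameter $\xi$ need not be estimated from the attacker's motives. The authority can choose it by optimizing the exponent.

The theorem is informative when $M$ is proportional to $N$. For close elections we need a much smaller error, and for that we solve the session game.

\subsection{One Voter against a Device That Knows Her}

For a ballot $a$, let $S_a$ be the set of profiles that maximize $\pi(a\mid\sigma)$, and put
\[
L=\sum_{a\in A}\max_\sigma\pi(a\mid\sigma),\qquad
Q(a)=\frac{\max_\sigma\pi(a\mid\sigma)}{L},\qquad
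w=\min_{a\in A}\pi(S_a).
\]
Here $Q$ is Shtarkov's distribution~\cite{Sht87}, and $\ln L\ge0$ is the maximal leakage of the channel from profiles to votes~\cite{IWK20}. Open audits have $L=w=1$. If the vote is uniform over $m$ ballots and known to the device, then $L=m$ and $w=1/m$. Finally, let
\[
D(\xi)=(1+\xi)\Big(1+\frac\xi L\Big)^{n-1},\qquad F(\xi)=\frac{\xi}{D(\xi)-1},
\]
with $F(0)$ defined by continuity.

\begin{theorem}\label{th:session}
For every $\xi>0$, the following mixed plan ensures $P_+-\xi P_-\le F(\xi)$. The voter draws the casting round $k$ with
\[
\Pr(k\ge j)=\frac{(1+\xi)(1+\xi/L)^{n-j}-1}{D(\xi)-1}\qquad(1\le j\le n),
\]
and draws the dummies independently from $Q$. If $\xi\ge1/w-1$, then the plan is optimal, i.e., $f(\xi)=F(\xi)$.
\end{theorem}

For open audits, $\Pr(k=j)$ is proportional to $(1+\xi)^{-j}$, and we recover the Nash strategy of~\cite[Section~4.3]{Jam23}. For private audits, the dummies do not in general follow the distribution of votes in the population. Each ballot is weighted by its probability among the voters most likely to cast it.

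\subsection{The Value of the Election}

Defense and attack meet because of the following fact.

\begin{lemma}\label{lem:convex}
$F$ is decreasing and convex on $[0,\infty)$, and $F(0)-F'(0)\le1$.
\end{lemma}

\begin{theorem}\label{th:value}
Suppose that $w=1$, as for open audits, or that $M/N\le F(1/w-1)$. Let
\[
H=\inf_{\xi>0,\ 0<y<1}\ \ y^{-t}\,\Big(1+\frac{1-y}{\xi}\Big)^{-M}\Big(\frac{D(\xi)-y}{D(\xi)-1}\Big)^{N}.
\]
Then
\[
\frac{H}{e^2\sqrt{M(t+1)}}\ \le\ \Val\ \le\ \Viid\ \le\ H .
\]
The upper bound comes from the plans of Theorem~\ref{th:session}, and needs no condition on $w$ or $M/N$.
\end{theorem}

The theorem is not asymptotic, and the gap between its bounds does not depend on $N$, $n$ or $\pi$.

\begin{example}
For open audits and $t=0$, substitute $z=1+(1-y)/\xi$. For fixed $z$, it is best to let $y\to0$. With $R=1-1/z$, we get
\[
H=\inf_{0<R<1}\frac{(1-R)^M}{(1-R^n)^N}.
\]
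The numerator is the attacker's chance of passing $M$ tests. The denominator accounts for the voters who run out of rounds.
\end{example}

\begin{example}
Let audits be private, and let the device know the vote, which is uniform over $m$ ballots. Convexity of $x^{n-1}$ gives $m(2-1/m)^{n-1}\le(m-1)2^{n-1}+1$, so $F(m-1)\ge2^{1-n}$. Hence the theorem covers all $M\le2^{1-n}N$, whatever $m$ is.
\end{example}

\section{Benaloh According to Poisson}\label{sec:poisson}

\subsection{Coin Flips Are Asymptotically Optimal}

We now remove the remaining gap in the range where the attacker's chances fall from nearly $1$ to nearly $0$. We also allow a budget. The \emph{coin strategy with odds $r$} is as follows. In each round before the last, the voter audits a fresh dummy from $Q$ with probability $\frac r{1+r}$, and otherwise casts her vote. For open audits, the dummy is the vote itself. The expected number of audits is at most $r$.

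\begin{theorem}\label{th:poisson}
Fix $n$, $\pi$ and $\varepsilon\in(0,1)$. Let $M\to\infty$ and $M/N\to0$, while $t$ and the budget $b\in(0,\infty]$ vary arbitrarily. Put
\[
\Lambda=\frac1L\max_{0\le r\le b}r\,(M-Nr^{n-1}).
\]
Then
\begin{align*}
\Val&\ \ge\ \Pr\big[\Poi((1+\varepsilon)\Lambda)\le t\big]-o(1),\\
\Viid&\ \le\ \Pr\big[\Poi((1-\varepsilon)\Lambda)\le t\big]+o(1).
\end{align*}
The upper bound is achieved by the coin strategy with the maximizing odds, $r=\min\{b,\ (M/(nN))^{1/(n-1)}\}$.
\end{theorem}

The formula has a simple reading. About $Nr^{n-1}$ voters reach the last round, and their votes are stolen at no risk. Each remaining theft risks a complaint with probability about $r/L$. The substance of the theorem is that no other behavior of the electorate improves on this trade-off. It does not help to vary the odds between rounds, to give voters secret roles, or to change the instructions during the day.

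Note that $L$ does not affect the best odds. Privacy leaves the optimal audit frequency unchanged, and divides its effect by $L$.

\subsection{How Many Rounds Are Enough?}

\begin{corollary}\label{cor:root}
Fix $n$, $\pi$ and $t$, and assume no budget. If $M/N^{1/n}\to x\in(0,\infty)$, then both $\Val$ and $\Viid$ converge to
\[
\Pr\Big[\Poi\Big(\frac{n-1}{L}\Big(\frac xn\Big)^{n/(n-1)}\Big)\le t\Big].
\]
For $n=2$ and $t=0$, the limit is $e^{-x^2/(4L)}$.
\end{corollary}

\begin{example}
Take $N=10^6$ and $t=0$. The table shows, to two digits, the number of stolen votes at which the limit formula gives the attacker a $1\%$ chance.
\begin{center}
\begin{tabular}{|l|r|r|r|}
\hline
 & \ $n=2$\ & \ $n=3$\ & \ $n=5$\ \\ \hline
\ open audits & 4\,300 & 520 & 89\\
\ private audits, $L=10$\ \ & \ 14\,000 & \ 2\,400 & 560\\ \hline
\end{tabular}
\end{center}
These figures assume optimal odds, which are about $1:470$ for open audits with $n=2$. Auditing much more often is harmful. If $n=2$ and one voter in six audits, as in the running example of~\cite{Jam23}, then a sixth of all votes can be stolen at no risk.
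\end{example}

\section{Benaloh According to Shannon}\label{sec:shannon}

Theorem~\ref{th:poisson} keeps $\pi$ fixed. On a long or ranked ballot, there may be more possible votes than voters, and $L$ may be dominated by profiles that hardly ever occur. The relevant quantity is then the information $\log_2\frac{\pi(v\mid\sigma)}{\pi(v)}$ that the profile carries about the actual vote. Let
\[
\delta(\ell)=\Pr_{(\sigma,v)\sim\pi}\big[\pi(v\mid\sigma)>\ell\,\pi(v)\big]
\]
be the probability that it exceeds $\log_2\ell$ bits.

\begin{theorem}\label{th:shannon}
Consider private audits with a fixed budget $b\in(0,\infty)$, and fix $\varepsilon\in(0,1)$. Let $N\to\infty$ and $t=o(N)$. The horizon $n\ge2$, the distribution $\pi$ and the number $\ell\ge1$ may depend arbitrarily on $N$.
\begin{enumerate}
\item If $\ell(t+1)/N\to\infty$ and $M/N\le\delta(\ell)-\varepsilon$, then $\Val\to1$.
\item If $\ell(t+1)/N\to0$ and $M/N\ge\delta(\ell)+\varepsilon$, then $\Viid\to0$.
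\end{enumerate}
\end{theorem}

The attack needs no communication between devices. Each device cheats on a ballot exactly when that ballot fits the voter's profile unusually well.

\begin{corollary}\label{cor:shannon}
Let the ballot consist of $d$ independent contests, i.e., $\pi=\pi_1^{\otimes d}$, where the fixed distribution $\pi_1$ has mutual information $J>0$ bits. Fix $b\in(0,\infty)$, $t$ and $\varepsilon\in(0,1)$, and let $M/N$ converge to any number in $(0,1)$. For private audits, $\Val\to1$ if $dJ\ge(1+\varepsilon)\log_2N$, and $\Viid\to0$ if $dJ\le(1-\varepsilon)\log_2N$.
\end{corollary}

So, as the ballot grows past $(\log_2N)/J$ contests, the fraction of votes that can be stolen jumps from almost none to almost all. For a million voters, $\log_2N$ is only about $20$.

\section{Conclusions, or What Should Voters Be Told?}\label{sec:conclusions}

In the model studied here, the advice to an election authority is as follows.
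\begin{enumerate}
\item A simple instruction suffices. For close elections, one biased coin is asymptotically optimal, and its bias follows from $N$, $n$, $b$ and the margin to be protected. This supports the fixed audit frequency recommended in~\cite{Jam23}.
\item A limit of one audit per voter is expensive. It exposes on the order of $\sqrt N$ votes, whereas a limit of two exposes on the order of $N^{1/3}$.
\item Dummy audits hide the vote at the cost of a factor $L$ in the detection rate. On long ballots that the device can partly predict, they can fail altogether. Such elections need open audits with a trusted checker, or another mechanism.
\end{enumerate}

\para{Discussion and future work.}
We take the authority's point of view, and assume that voters follow their instructions. We do not claim that the coin strategy is an equilibrium for self-interested voters, so there is no conflict with~\cite{CT16}. The attacker is credited for every altered vote. If only some alterations help him, then the upper bounds still hold but need not be tight.

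Our sessions are sequential, and every ballot that is not cast is opened. Concurrent sessions, and voters who may discard a ballot unopened, need a separate analysis. It also remains to evaluate $I$ in closed form for private audits at large margins, and to find the best trade-off when audits may leak a little about the vote.

\appendix
\section{Formal Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:tools} (From One Session to Many)}

For $u=(u_+,u_0,u_-)$, let $G(u)$ be the value of the session game in which the device receives $u_o$ on outcome $o$. The function $G$ is continuous and positively homogeneous. Call $u$ \emph{ordered} if $u_+\ge u_0\ge u_-\ge0$. For ordered $u$,
\begin{equation}\label{eq:G}
G(u)=u_0+(u_+-u_0)\,f\Big(\frac{u_0-u_-}{u_+-u_0}\Big)\qquad\text{if }u_+>u_0 .
\end{equation}
If $u_+=u_0$, then honesty is optimal and $G(u)=u_0$.

Let $V_k(m,c)$ be the value of the election game with $k$ voters and winning condition $W\ge m$, $C\le c$, for any integers $m,c$. Thus $\Val=V_N(M,t)$, and $V_0(m,c)$ is $1$ if $m\le0\le c$ and $0$ otherwise. Past sessions are public, so backward induction gives
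\begin{equation}\label{eq:rec}
V_k(m,c)=G\big(V_{k-1}(m-1,c),\ V_{k-1}(m,c),\ V_{k-1}(m,c-1)\big).
\end{equation}
The argument of $G$ is ordered, because the three winning conditions are nested.

\begin{proof}[of Lemma~\ref{lem:defense}]
Given the past, a session multiplies $z^Wy^C$ by a factor with expectation
\[
1+(z-1)P_+-(1-y)P_-=1+(z-1)(P_+-\xi P_-)\le1+(z-1)\varphi .
\]
Hence $\E[z^Wy^C]\le(1+(z-1)\varphi)^N$. When the attacker wins, $z^Wy^C\ge z^My^t$. Markov's inequality completes the proof. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:attack}]
By~\eqref{eq:G} and the hypothesis, every ordered $u$ with $u_+>u_0$ satisfies
\[
G(u)\ \ge\ u_0+(u_+-u_0)P_+-(u_0-u_-)P_-\ =\ P\cdot u .
\]
If $u_+=u_0$, then also $G(u)=u_0\ge P\cdot u$. The winning probabilities for independent draws from $P$ satisfy~\eqref{eq:rec} with $P\cdot u$ in place of $G(u)$, and have the same initial values. The claim follows by induction on $k$. \qed
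\end{proof}

\subsection{Proofs of Section~\ref{sec:chernoff} (Benaloh According to Chernoff)}

\begin{proof}[of Theorem~\ref{th:general}]
The upper bound is Lemma~\ref{lem:defense} with $\varphi=f(\xi)$.

For the lower bound, we first note that, for every distribution $\lambda$ on outcomes and every ordered $u$,
\begin{equation}\label{eq:fenchel}
G(u)\ \ge\ e^{-I(\lambda)}\prod_{o:\,\lambda_o>0}u_o^{\lambda_o}.
\end{equation}
If $u_+>u_0>u_->0$, this follows from~\eqref{eq:G} and the definition of $I$, with $z=u_+/u_0$ and $y=u_-/u_0$. In general, apply it to $u+\eta(3,2,1)$ and let $\eta\to0$.

Fill an urn with $N\nu_o$ balls labeled $o$, for each outcome $o$, and remove them in uniformly random order. When $k$ balls remain, let $m_k$ and $c_k$ count those labeled $+$ and $-$, and let $\nu^k$ be the distribution of the remaining labels. The next label removed has distribution $\nu^k$. So~\eqref{eq:rec} and~\eqref{eq:fenchel} with $\lambda=\nu^k$ give
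\[
\ln V_k(m_k,c_k)\ \ge\ -I(\nu^k)+\E\big[\ln V_{k-1}(m_{k-1},c_{k-1})\mid m_k,c_k\big].
\]
The function $I$ is bounded. Indeed, $I\ge0$ by letting $z,y\to1$, and $I\le\ln(1/f(0))$ because $G(z,1,y)\ge zf(0)$. Since $V_0(0,0)=1$, induction shows that all the logarithms are finite and that
\[
\ln\Val\ \ge\ -\sum_{k=1}^N\E\,I(\nu^k).
\]

As a supremum of affine functions, $I$ is convex and lower semicontinuous. A finite function with these properties on a simplex is continuous~\cite[Theorem~10.2]{Roc70}, and hence uniformly continuous. Each coordinate of $\nu^k$ has the same mean as that of $\nu$, and variance at most $1/k$. By Chebyshev's inequality, $\E\,I(\nu^k)\le I(\nu)+\varepsilon_k$, where $\varepsilon_k\to0$ depends only on $k$ and the session game. Finally, $\sum_{k\le N}\varepsilon_k=o(N)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:session}]
Write $F=F(\xi)$ and $g=1+\xi/L$.

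\smallskip\noindent\underline{The voter.}
Let $s_j=\Pr(k\ge j)=\frac F\xi\big((1+\xi)g^{n-j}-1\big)$ and $p_j=\Pr(k=j)$. Then $s_1=1$, $p_n=s_n=F$, and $p_j=\frac FL(1+\xi)g^{n-j-1}$ for $j<n$. Therefore
\begin{equation}\label{eq:equalize}
Lp_j-\xi s_{j+1}=F\qquad(j<n).
\end{equation}
Fix a profile $\sigma$. A pure strategy of the device is then a prefix-free set of nonempty strings of length at most $n$, namely the input histories at which it first cheats. A string $a_1\dots a_j$ with $j<n$ contributes to $P_+-\xi P_-$ the amount
\[
Q(a_1)\cdots Q(a_{j-1})\,\big[p_j\,\pi(a_j\mid\sigma)-\xi s_{j+1}Q(a_j)\big]\ \le\ F\,Q(a_1)\cdots Q(a_j).
\]
Here we used $\pi(a\mid\sigma)\le LQ(a)$ and~\eqref{eq:equalize}. A string of length $n$ contributes $F\,Q(a_1)\cdots Q(a_{n-1})\pi(a_n\mid\sigma)$. In both cases, the bound is $F$ times the probability of that prefix under $Q^{\otimes(n-1)}\otimes\pi(\cdot\mid\sigma)$. These events are disjoint, so the total is at most $F$.

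\smallskip\noindent\underline{The device.}
Let $\beta_j=\frac FLg^{j-1}$ and $B_j=\sum_{i<j}\beta_i=\frac F\xi(g^{j-1}-1)$. Direct substitution gives
\begin{equation}\label{eq:device}
L\beta_j-\xi B_j=F,\qquad 1-(1+\xi)B_n=F .
\end{equation}
The device draws $\theta$ uniformly from $[0,1]$ and starts a counter at $0$. On input $a$ in round $j<n$, it adds $\beta_j\mathbf 1[\sigma\in S_a]/\pi(S_a)$ to the counter, and cheats if the counter now exceeds $\theta$. In round $n$ it always cheats.

The counter never exceeds $B_n/w=(1-F)/((1+\xi)w)$, which is at most $1$ when $\xi\ge1/w-1$. Thus, against a fixed plan $x_1\dots x_{k-1}$, the probability of first cheating in round $j\le\min(k,n-1)$ is the expectation of the $j$th increment. We have
\begin{equation}\label{eq:test}
\E\,\frac{\mathbf 1[\sigma\in S_a]}{\pi(S_a)}=1\ \text{ for each fixed }a,\qquad
\E\,\frac{\mathbf 1[\sigma\in S_v]}{\pi(S_v)}=\sum_a\max_\sigma\pi(a\mid\sigma)=L .
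\end{equation}
Hence $P_-=B_k$. Moreover, $P_+=L\beta_k$ if $k<n$, and $P_+=1-B_n$ if $k=n$. By~\eqref{eq:device}, $P_+-\xi P_-=F$ against every plan. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:convex}]
Write $D(\xi)=\prod_{i=1}^n(1+c_i\xi)=\sum_{j=0}^n e_j\xi^j$, where $c_1=1$ and the other $c_i$ equal $1/L$. Then $1/F=e_1+e_2\xi+\dots+e_n\xi^{n-1}$, so $F$ is smooth and decreasing. Since $2e_2=e_1^2-\sum_ic_i^2\le e_1^2-1$,
\[
F(0)-F'(0)=\frac1{e_1}+\frac{e_2}{e_1^2}\ \le\ 1-\frac12\Big(1-\frac1{e_1}\Big)^2\ \le\ 1 .
\]

For convexity, fix $\xi>0$. Differentiating twice gives
\[
(D-1)^3F''=2\xi D'^2-(D-1)(2D'+\xi D'').
\]
Let $X$ be a sum of independent Bernoulli variables with means $c_i\xi/(1+c_i\xi)$, and let $T_j=\Pr(X\ge j)$. Then $\Pr(X=j)=e_j\xi^j/D$. Consequently $(D-1)/D=T_1$, $\ \xi D'/D=\E X$, and $\xi^2D''/D=\E[X(X-1)]$. Using $\E X=\sum_{j\ge1}T_j$ and $\E[X(X+1)]=2\sum_{j\ge1}jT_j$, we get
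\[
\frac{\xi(D-1)^3}{D^2}F''=2(\E X)^2-T_1\,\E[X(X+1)]=2\sum_{i,j\ge1}\big(T_iT_j-T_1T_{i+j-1}\big).
\]
The sequence $(T_j)_{j\in\mathbb Z}$ is the convolution of $\mathbf 1[j\le0]$ with $n$ positive two-term sequences. Convolution preserves log-concavity of nonnegative sequences without internal zeros~\cite{Hog74}, so $(T_j)$ is log-concave. Hence $T_iT_j\ge T_1T_{i+j-1}$ for all $i,j\ge1$, and $F''\ge0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:value}]
With $z=1+(1-y)/\xi$, we have $1+(z-1)F(\xi)=\frac{D(\xi)-y}{D(\xi)-1}$. Thus
\begin{equation}\label{eq:H}
H=\inf_{z>1>y>0}z^{-M}y^{-t}\Big(1+(z-1)F\big(\tfrac{1-y}{z-1}\big)\Big)^N,
\end{equation}
and the upper bound follows from Lemma~\ref{lem:defense} and Theorem~\ref{th:session}.

For the lower bound, let $\nu=\frac1N(M,\,N-M-t,\,t)$. Let $\mathcal K$ be the compact convex set of distributions $P$ with $P_+-\xi P_-\le F(\xi)$ for all $\xi\ge0$. It has two properties.
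\begin{itemize}
\item[(a)] $\mathcal K$ is closed under moving mass downwards in the order $+,0,-$.
\item[(b)] For each $\xi>0$, some $P\in\mathcal K$ satisfies $P_+-\xi P_-=F(\xi)$.
\end{itemize}
Property (a) is immediate. For (b), take the tangent at $\xi$, that is, $P_-=-F'(\xi)$ and $P_+=F(\xi)-\xi F'(\xi)$. By Lemma~\ref{lem:convex}, the tangent lies below $F$, both numbers are positive, and $P_++P_-\le F(0)-F'(0)\le1$.

Averaging a tangent with $(0,1,0)$ gives a point of $\mathcal K$ with full support. So the relative entropy $\KL(\nu\|P)=\sum_o\nu_o\ln(\nu_o/P_o)$ attains a finite minimum $\kappa$ at some $P^*\in\mathcal K$.

\smallskip\noindent\underline{Step 1: $H\le e^{-N\kappa}$.}
Put $u_o=\nu_o/P^*_o$ if $\nu_o>0$, and $u_o=0$ otherwise. The derivative of $\KL(\nu\|\cdot)$ at $P^*$ in the direction of $P\in\mathcal K$ is $1-P\cdot u$. By minimality, $P\cdot u\le1$ on $\mathcal K$.

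Define the ordered vector $\bar u=(\max(u_+,u_0,u_-),\,\max(u_0,u_-),\,u_-)$. For $P\in\mathcal K$, we have $P\cdot\bar u=\tilde P\cdot u$, where $\tilde P$ arises from $P$ by moving mass downwards. By (a), $P\cdot\bar u\le1$ on $\mathcal K$ as well.

Let $\hat u=\bar u+\eta(3,2,1)$ with $\eta>0$. Put $z=\hat u_+/\hat u_0$, $\ y=\hat u_-/\hat u_0$ and $\xi=\frac{1-y}{z-1}$. For the distribution $P$ given by (b),
\[
\hat u_0\big(1+(z-1)F(\xi)\big)=P\cdot\hat u\le1+3\eta .
\]
By~\eqref{eq:H} and $\hat u\ge u$, we get $H\le(1+3\eta)^N\prod_o\hat u_o^{-N\nu_o}\le(1+3\eta)^Ne^{-N\kappa}$. Now let $\eta\to0$.

\smallskip\noindent\underline{Step 2: Lemma~\ref{lem:attack} applies to $P^*$.}
First, $P^*_+\le M/N$. Otherwise $P^*_o<\nu_o$ for some other outcome $o$, and moving a little mass from $+$ to $o$ would lower the relative entropy within $\mathcal K$.

Let $\xi_0=1/w-1$. For $\xi\ge\xi_0$, Theorem~\ref{th:session} (with continuity at $0$) gives $P^*_+-\xi P^*_-\le F(\xi)=f(\xi)$. This covers all $\xi$ if $w=1$. Otherwise, for $\xi<\xi_0$,
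\[
P^*_+-\xi P^*_-\le M/N\le F(\xi_0)=f(\xi_0)\le f(\xi).
\]

\smallskip\noindent\underline{Step 3: counting.}
Let $h(j)=j!\,e^j/j^j$, with $h(0)=1$. This function is increasing, and $h(j)\le e\sqrt j$ for $j\ge1$. By Lemma~\ref{lem:attack}, $\Val$ is at least the probability that $N$ draws from $P^*$ give exactly $W=M$ and $C=t$. That probability is
\[
e^{-N\kappa}\,\frac{h(N)}{h(M)\,h(t)\,h(N-M-t)}\ \ge\ \frac{e^{-N\kappa}}{e^2\sqrt{M(t+1)}} .
\]
Together with Step~1, this proves the theorem. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:poisson} (Benaloh According to Poisson)}

We use the fact that the total variation distance between $\Bin(K,q)$ and $\Poi(Kq)$ is at most $q$~\cite{BH84}. Write $\mu=M/N$.

\begin{proof}[of Theorem~\ref{th:poisson}]
The function $r(M-Nr^{n-1})$ increases up to $r=(\mu/n)^{1/(n-1)}$ and then decreases, which identifies the maximizer.

\smallskip\noindent\underline{Upper bound.}
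Let the voters use the coin strategy with the maximizing odds $r$. It respects the budget. Also, $r\to0$ and $Nr^{n-1}\le M/2$. Put $M'=M-Nr^{n-1}\ge M/2$, so that $\Lambda=rM'/L$.

The number of plans that reach round $n$ is binomial, with mean and variance at most $Nr^{n-1}\le M/2$. By Chebyshev's inequality, it is at most $Nr^{n-1}+\varepsilon M'/2$ with probability $1-o(1)$. In that event, a winning attacker cheats at least $K=\lceil(1-\varepsilon/2)M'\rceil$ times in rounds before the last. Call these cheats \emph{risky}.

Suppose the device receives ballot $a$ in a round $j<n$. Given everything the attacker has seen, the odds of an audit against a cast are $rQ(a):\pi(a\mid\sigma)$, which is at least $r:L$. Hence each risky cheat is caught with conditional probability at least $q=r/(r+L)$. If fewer than $K$ risky cheats occur, complete the sequence with independent trials of probability $q$. The number of catches in the first $K$ trials then stochastically dominates $\Bin(K,q)$. So the attacker wins with probability at most
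\[
\Pr[\Bin(K,q)\le t]+o(1)\ \le\ \Pr[\Poi(Kq)\le t]+o(1).
\]
Finally, $Kq\ge(1-\varepsilon/2)\Lambda/(1+r/L)\ge(1-\varepsilon)\Lambda$ for large $N$.

\smallskip\noindent\underline{Lower bound.}
Fix $\eta>0$ with $(1+2\eta)^2<1+\varepsilon$. Put $\alpha=(1+\eta)\mu$ and $\gamma=(1+\varepsilon)\Lambda/N$, and note that both tend to $0$. We claim that, for large $N$, the device can answer every admissible mixed plan so that $P_+\ge\alpha$ and $P_-\le\gamma$.

Given such a plan, let $s_j$ be the probability that it casts in round $j$ or later. Then $s_1=1$, and the budget implies $s_2\le b$. If $s_n\ge\alpha$, the device cheats only in round $n$, and we are done. Otherwise, let
\[
\rho=\max(s_n,\eta\mu)^{1/(n-1)},\qquad r=\min(\rho,b).
\]
We have $\rho\le\alpha^{1/(n-1)}$, so $\rho\to0$ uniformly over the plans. If $\rho>b$, put $j=1$. If $\rho\le b$, let $j\ge1$ be least with $s_{j+1}\le\rho^j$; then $j\le n-1$ and $s_j\ge\rho^{j-1}$. In both cases,
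\begin{equation}\label{eq:level}
s_{j+1}\le rs_j\qquad\text{and}\qquad s_j\ge\rho^{n-2}\ge\eta\mu/\rho .
\end{equation}
Define
\[
\beta=\frac{\alpha-s_n}{L\,s_j(1-2\rho)}\ \le\ \frac{(1+\eta)\rho}{\eta(1-2\rho)} .
\]
For large $N$ we have $\beta\le w$, so the following strategy is well defined. In round $j$, on input $a$, the device cheats with probability $\beta\,\mathbf 1[\sigma\in S_a]/\pi(S_a)$. It always cheats in round $n$, and is honest in the other rounds. By~\eqref{eq:test}, \eqref{eq:level} and $s_n\le s_{j+1}\le Ls_{j+1}$,
\begin{align*}
P_+&=\beta L(s_j-s_{j+1})+(1-\beta)s_n\ \ge\ s_n+\beta Ls_j(1-2\rho)\ =\ \alpha,\\
P_-&=\beta s_{j+1}\ \le\ \frac{r(\alpha-s_n)}{L(1-2\rho)} .
\end{align*}
Let $c=1+2\eta$ and $\tilde r=r/c\le b$. Since $r^{n-1}\le\rho^{n-1}\le s_n+\eta\mu$ and $n\ge2$,
\[
r(\alpha-s_n)\ \le\ r(c\mu-r^{n-1})\ \le\ c^2\,\tilde r(\mu-\tilde r^{\,n-1})\ \le\ c^2L\Lambda/N .
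\]
Thus $P_-\le\gamma$ for large $N$, which proves the claim.

The claim gives $f(\xi)\ge\alpha-\xi\gamma$ for all $\xi\ge0$, where $f$ refers to the game with budget $b$. By Lemma~\ref{lem:attack},
\[
\Val\ \ge\ \Pr[\Bin(N,\gamma)\le t]-\Pr[\Bin(N,\alpha)<M].
\]
The last term is $o(1)$ by Chebyshev's inequality, as $M\to\infty$. The first is within $\gamma=o(1)$ of $\Pr[\Poi((1+\varepsilon)\Lambda)\le t]$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:root}]
Without a budget, $\Lambda=\frac{n-1}{L}(M/n)^{n/(n-1)}N^{-1/(n-1)}$, which converges to the stated mean. Apply Theorem~\ref{th:poisson} and let $\varepsilon\to0$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:shannon} (Benaloh According to Shannon)}

\begin{proof}[of Theorem~\ref{th:shannon}]
Say that ballot $a$ \emph{fits} profile $\sigma$ if $\pi(a\mid\sigma)>\ell\,\pi(a)$.

\smallskip\noindent\underline{Part 1.}
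The device cheats on the first ballot that fits the profile. For each fixed $a$, we have $\E_\sigma\,\pi(a\mid\sigma)=\pi(a)$, so $a$ fits $\sigma$ with probability at most $1/\ell$ by Markov's inequality. Dummies are independent of $\sigma$, and each plan has at most $b$ of them in expectation. Hence $\E\,C\le Nb/\ell$, and $\Pr(C>t)\le Nb/(\ell(t+1))\to0$.

A session in which $v$ fits $\sigma$ ends with a theft or a catch. The number of such sessions is $\Bin(N,\delta(\ell))$, so $W+C\ge N(\delta(\ell)-\varepsilon/2)\ge M+\varepsilon N/2$ with probability $1-o(1)$. If also $C\le t=o(N)$, then $W\ge M$ for large $N$.

\smallskip\noindent\underline{Part 2.}
Let $r=\min(b,\varepsilon/2)$. With probability $r$, the voter audits one dummy drawn from the marginal distribution $\pi(a)$, and then casts. Otherwise she casts at once.

Take a pure strategy of the device, and let $Z$ be the set of pairs $(\sigma,a)$ on which it cheats in round $1$. Then $P_-=r\sum_Z\pi(\sigma)\pi(a)$. Splitting $Z$ into the pairs that fit and those that do not, we get
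\[
P_+\ \le\ r+\pi(Z)\ \le\ r+\delta(\ell)+\ell\sum_Z\pi(\sigma)\pi(a)\ =\ r+\delta(\ell)+\xi P_-,
\]
where $\xi=\ell/r\ge1$. Apply Lemma~\ref{lem:defense} with $\varphi=r+\delta(\ell)\le M/N-\varepsilon/2$, $\ y=1-\varepsilon/2$, and $z=1+\eta$, where $\eta=\varepsilon/(2\xi)\le\varepsilon/2$. Since $\ln(1+\eta)\ge\eta-\eta^2/2$ and $M\le N$,
\[
\Viid\ \le\ 2^t\exp\Big(-N\eta\Big(\frac\varepsilon2-\frac\eta2\Big)\Big)\ \le\ 2^t\exp\Big(-\frac{\varepsilon^2r}{8}\cdot\frac N\ell\Big).
\]
This tends to $0$, because $N/(\ell(t+1))\to\infty$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:shannon}]
The variable $\log_2\frac{\pi(v\mid\sigma)}{\pi(v)}$ is a sum of $d$ independent, identically distributed, bounded variables. It has mean $dJ$ and variance $O(d)$. By Chebyshev's inequality, $\delta(N^{1+\varepsilon/2})\to1$ in the first case, and $\delta(N^{1-\varepsilon/2})\to0$ in the second. Apply Theorem~\ref{th:shannon} with these values of $\ell$, taking its constant $\varepsilon$ smaller than the distance from $\lim M/N$ to $\{0,1\}$. \qed
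\end{proof}

\end{document}
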